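# Order-Optimal Collusion-Resistant Key Setup for D2D Coded Caching in a Symbolic Diffie–Hellman Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proactive device-to-device (D2D) coded caching scheme of Zhang, Lin and Cheng needs a key for every set of $l+1$ of its $U$ users. For fixed $l$, their Diffie–Hellman algorithm creates these keys with $\Theta(U^l)$ broadcasts. We determine how far this can be reduced while each key stays secret from the passive coalition of all outsiders. We use a symbolic model that allows pairing-free exponentiation by arbitrary rational functions, free hashing, and private multicast of linear combinations of secrets. For every fixed $l$, the optimal number of messages in this model is $\Theta(U^{\lceil (l+1)/2\rceil})$, even with a trusted server. Among protocols that send only group elements and never use a hash output in an exponent, the original order $U^l$ is optimal.

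## I. INTRODUCTION

Coded caching reduces peak traffic by serving several users with one transmission [2], and the same gain is available in D2D networks [3]. To keep a transmission from the users it does not serve, secure schemes encrypt it under a key of its multicast group. In the scheme of Zewail and Yener [4], the server deals these keys.

Zhang, Lin and Cheng [1] let the users create the keys themselves. Their scheme has memory $Nl/(U-l)+1/l$ and load $U/l$ for $N$ files. Both its renewal and its delivery use a master key for every set of $k=l+1$ users. Running a group key agreement for each set would repeat much work. Algorithm 1 of [1] therefore handles all sets together, by broadcasting $g^{\prod_{u\in\mathcal T}x_u}$ for every set $\mathcal T$ of at most $l$ users. We ask how much communication is needed to give every $k$-set its own key.

Key agreement for one group is well studied [5]–[7], as is its communication cost [8]. Abdalla et al. [9] derive subgroup keys on demand, with further interaction for each subgroup. For unconditionally secure predistribution against all outsiders, each user must store $\binom{U-1}{k-1}$ keys [10], but that bound does not apply to Diffie–Hellman protocols. Symbolic lower bounds are known for updating keys in dynamic groups [11], [13] and, closest to our setting, in overlapping groups [12]. Those models treat primitives such as encryption and pseudorandom functions as black boxes, and they do not express the exponent algebra of Algorithm 1. Afshar et al. [14] attack non-interactive three-party key exchange in Maurer's generic group model [15]. We know of no earlier bound of the correct order for interactive Diffie–Hellman setup of all $k$-set keys.

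We prove the following in the symbolic model of Section II, for passive coalitions of all outsiders.

- For fixed $k$, the optimal cost is $\Theta(U^{\lceil k/2\rceil})$. Thus Algorithm 1 is order-optimal for $l\le2$ and for no larger $l$.
- For fixed $k$, the optimal cost is $\Theta(U^{k-1})$ if only group elements are sent and hash outputs never enter exponents.
- If $k/U$ is bounded away from $0$ and $1$, every protocol sends $2^{\Omega(U/\log U)}$ messages.

The upper bound is a direct application of tree-based Diffie–Hellman [7], with subtrees shared between groups as in [12]. Our main contribution is the converse. One cannot simply charge each message to a set of users, since a single exponent may depend on every secret and hashing creates shared secrets at no cost. We instead certify the secrecy of each key by a differential operator, and we bound the rank of a matrix formed from these operators.

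*Paper Organization:* Section II gives the model and an auxiliary lemma. Section III states and proves the results. Section IV gives an example, Section V compares the costs with those of [1], and Section VI concludes.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\mathcal U=[U]$. The group $G=\langle g\rangle$ has prime order $p$. A *transversal* of $k$ disjoint sets contains exactly one element of each. Throughout,
$$2\le k\le U,\qquad j=\lceil k/2\rceil,\qquad h=\lceil\log_2k\rceil .$$

## II. SYSTEM MODEL

### A. Key Setup Protocols

The parties are the $U$ users and any number of *helpers*, such as the server. Helpers are never corrupted.

A *secret* is a formal variable over $\mathbb F_p$. A *form* is an $\mathbb F_p$-linear combination of secrets. At each moment a party holds a linear space $A$ of forms, initially $\{0\}$. We write $\mathbb F_p(A)$ for the field of rational functions generated by $A$.

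Let $g^{e_1}=g,\ g^{e_2},\dots$ be the group elements that are public so far. A party holding $A$ can *compute* every scalar in $\mathbb F_p(A)$, and every group element $g^f$ with
$$f=\sum_i c_ie_i,\qquad c_i\in\mathbb F_p(A).$$

A protocol is a fixed finite sequence of steps. In each step one party does one of the following.

- **Sample:** It generates a new secret and adds it to its space.
- **Hash:** It applies $H$ to a tuple of public labels and values that it can compute. This generates a secret, which is added to its space. Equal tuples give the same secret. Distinct tuples give distinct secrets, and these differ from the sampled ones.
- **Broadcast:** It makes public a group element that it can compute.
- **Transfer:** It privately sends one form from its space to any set of parties, who add it to theirs.

The *cost* is $C=C_b+C_t$, where $C_b$ counts broadcasts and $C_t$ counts transfers. Rounds and local computation are free.

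### B. System Constraints

For a set $\mathcal L$ of users, let $E_{\mathcal L}$ be the knowledge of the coalition $\mathcal U\setminus\mathcal L$. This is the smallest space of forms with two properties. It contains the final spaces of all users outside $\mathcal L$. It also contains every hash output of the protocol whose input can be computed from $E_{\mathcal L}$ and all the broadcasts.

For every $k$-set $\mathcal L\subseteq\mathcal U$ we require:

- **Correctness:** All members of $\mathcal L$ generate a common hash output $K_{\mathcal L}$.
- **Security:** $K_{\mathcal L}\notin E_{\mathcal L}$.

The final hash is free and corresponds to the key derivation step of [1].

**Definition 1.** $C^*(U,k)$ is the least cost of a correct and secure protocol. A protocol is *direct* if it has no transfers and the exponents of its broadcast or hashed group elements involve only sampled secrets. $C^*_{\rm dir}(U,k)$ is the least cost of a correct and secure direct protocol.

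Algorithm 1 of [1] is direct and has cost $\sum_{i=1}^{k-1}\binom Ui$. It is secure, since $\prod_{u\in\mathcal L}x_u$ is not a combination of the products over proper subsets of $\mathcal L$ with coefficients free of $(x_u)_{u\in\mathcal L}$.

**Remark 1.** The model contains the exponent algebra of [5]–[7]. Transfers cover encrypted key transport, linear secret sharing and linear predistribution [10]. The model excludes pairings, the transmission of nonlinear functions of secrets as scalars, and any use of the bits of a group element other than hashing.

**Remark 2.** Our security requirement is the one met by Algorithm 1 and by the separate key agreements that it replaces. It is stronger than what the single-user privacy condition of [1] needs. Against non-colluding users, $U$ transfers from a helper suffice, by the assignment of Fiat and Naor [16]. Corollary 1 gives a lower bound for coalitions of bounded size.

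### C. A Linearity Criterion

Let $\mathbf a$ be the tuple of all secrets of a protocol, and let $F=\mathbb F_p(\mathbf a)$. A *direction* is a vector over $\mathbb F_p$ with one coordinate per secret. Forms are linear functions of directions, and $\perp$ denotes the annihilator under this pairing.

For a direction $y$ and $f\in F$, let $\partial_y^{(r)}f$ be the coefficient of $t^r$ in the power series $f(\mathbf a+ty)$. For a space $Y$ of directions, a *derivative along $Y$* is a finite product of operators $\partial_y^{(r)}$ with $y\in Y$ and $r\ge0$. Let $\mathrm{Op}(Y)$ be the set of $F$-linear combinations of these derivatives. Comparing power series gives the usual rules.

- **(D1)** Derivatives commute. A derivative along $Y+Y'$ is a sum of products of a derivative along $Y$ and a derivative along $Y'$.
- **(D2)** If $\beta$ is a derivative along $Y$ and $D\in\mathrm{Op}(Y')$, then $\beta D$ is an $F$-combination of products $\gamma\beta'$, with $\gamma$ along $Y'$ and $\beta'$ along $Y$. This is the Leibniz rule.
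- **(D3)** Every operator in $\mathrm{Op}(Y)$ is linear over $\mathbb F_p(Y^\perp)$.

Operators act on tuples entrywise. The next lemma is a form of the classical generalized Wronskian criterion.

**Lemma 1.** Let $f\in F$, and let $\mathbf v$ be a tuple over $F$. Then $f$ is an $\mathbb F_p(Y^\perp)$-combination of the entries of $\mathbf v$ if and only if every $D\in\mathrm{Op}(Y)$ with $D\mathbf v=0$ has $Df=0$.

*Proof.* Necessity follows from (D3). For sufficiency, put $F_0=\mathbb F_p(Y^\perp)$. After a linear change of variables, $F=F_0(\mathbf b)$ and $Y$ is spanned by the coordinate directions of $\mathbf b$.

Let $f_1,\dots,f_s$ be an $F_0$-basis of the span of $\mathbf v$, and suppose that $f_0=f$ lies outside this span. Rational functions that are independent over their coefficient field remain independent when that field is extended. Hence the functions $f_i(\mathbf b+\mathbf t)$ of new variables $\mathbf t$ are independent over $F$. Their vectors of Taylor coefficients therefore span $F^{s+1}$. So some $D\in\mathrm{Op}(Y)$ maps $(f_0,\dots,f_s)$ to $(1,0,\dots,0)$. By (D3), $D\mathbf v=0$. ∎

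## III. MAIN RESULTS

**Theorem 1.** In the model of Section II,
$$\frac1{k\,2^{k+1}}\left\lfloor\frac{U}{2k(h+1)}\right\rfloor^{j}-1\ \le\ C^*(U,k)\ \le\ \sum_{i=1}^{j}\binom Ui .$$
The upper bound is attained in $h$ rounds, without helpers or transfers.

**Theorem 2.** For direct protocols in the same model,
$$\frac1{2k}\left\lfloor\frac U{2k}\right\rfloor^{k-1}-1\ \le\ C^*_{\rm dir}(U,k)\ \le\ \sum_{i=1}^{k-1}\binom Ui .$$

The upper bound in Theorem 2 is Algorithm 1 of [1]. We prove the other three bounds below.

### A. Achievability

For $2\le|\mathcal T|\le k$, let $\mathcal T^-$ consist of the $\lfloor|\mathcal T|/2\rfloor$ smallest users of $\mathcal T$, and let $\mathcal T^+$ consist of the rest. User $u$ samples $y_{\{u\}}$. Define
$$y_{\mathcal T}=H\big(0,\mathcal T,g^{y_{\mathcal T^-}y_{\mathcal T^+}}\big),\qquad K_{\mathcal T}=H\big(1,\mathcal T,g^{y_{\mathcal T^-}y_{\mathcal T^+}}\big).$$
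In round $r\in[h]$, for each $\mathcal T$ with $2^{r-2}<|\mathcal T|\le\min(2^{r-1},j)$, one member of $\mathcal T$ broadcasts $g^{y_{\mathcal T}}$. Since $j\le 2^{h-1}$, the cost is $\sum_{i=1}^j\binom Ui$.

**Correctness:** A member of $\mathcal T$ raises the public value of the other half to the secret of its own half. By induction, after round $r$ the members of each $\mathcal T$ with $2\le|\mathcal T|\le\min(2^r,k)$ can generate $y_{\mathcal T}$ and $K_{\mathcal T}$.

**Security:** Fix $\mathcal L$ with $2\le|\mathcal L|\le k$. Let $X$ be the set of secrets $y_{\mathcal T},K_{\mathcal T}$ with $\mathcal T\subseteq\mathcal L$. No outsider generates a secret in $X$. Each broadcast exponent is a single variable, so the secrets outside $X$ yield only exponents of degree at most one in $X$. Every hash output in $X$ needs an exponent of degree two in $X$. Hence $E_{\mathcal L}$ lies in the span of the secrets outside $X$.

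**Remark 3.** The protocol is also computationally secure against a static passive coalition, when $H$ is a random oracle and the Diffie–Hellman problem is sufficiently hard. Replace the secrets in $X$ by independent uniform values. Then $K_{\mathcal L}$ is independent of the coalition's view. The change is invisible unless the coalition queries one of the two hash inputs of some $\mathcal T\subseteq\mathcal L$. A reduction guesses $\mathcal T$ and the query, and uses its challenge as $g^{y_{\mathcal T^-}},g^{y_{\mathcal T^+}}$. It computes the values of sets not contained in $\mathcal L$ as an outside member would. A distinguisher with $q$ queries and advantage $\varepsilon$ thus solves the Diffie–Hellman problem with probability at least $\varepsilon/(2^{k+1}q)$.

### B. The First Common Secret of a Group

Fix a correct and secure protocol. Let $\mathbf e\in F^m$, with $m=C_b+1$, list its public exponents in order, starting with $e_1=1$.

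For a $k$-set $\mathcal L$, let $\tau_{\mathcal L}$ be the first step after which all members of $\mathcal L$ have generated a common secret $a_{\mathcal L}\notin E_{\mathcal L}$. Such a step exists because $K_{\mathcal L}$ qualifies. The secret $a_{\mathcal L}$ is generated in step $\tau_{\mathcal L}$, and the users who ever generate it are exactly the members of $\mathcal L$. So the steps $\tau_{\mathcal L}$ are distinct. Write $\mathcal L'\preceq\mathcal L$ if $\tau_{\mathcal L'}\le\tau_{\mathcal L}$.

We use the following notation:

- $A_u$ is the final space of user $u$, and $A_u^{\mathcal L}$ is its space just before step $\tau_{\mathcal L}$.
- $\mathbf e^{\mathcal L}$ is the prefix of $\mathbf e$ that is public before step $\tau_{\mathcal L}$.
- $O(\mathcal S)=\sum_{u\in\mathcal U\setminus\mathcal S}A_u$, for $\mathcal S\subseteq\mathcal U$.

Since $k\ge2$, the secret $a_{\mathcal L}$ is a hash output. Some entry of its input cannot be computed from $E_{\mathcal L}$. Call $\mathcal L$ *algebraic* if some such entry is a group element, and fix one, $g^{f_{\mathcal L}}$. Every member computed it, so
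$$f_{\mathcal L}\text{ is an }\mathbb F_p(A_u^{\mathcal L})\text{-combination of }\mathbf e^{\mathcal L}\quad\text{for each }u\in\mathcal L. \tag{1}$$
We say that an algebraic set $\mathcal L$ is *linear on $Y$* if $f_{\mathcal L}$ is an $\mathbb F_p(Y^\perp)$-combination of $\mathbf e^{\mathcal L}$.

For $\mathcal S\supseteq\mathcal L$, put
$$\Gamma(\mathcal L,\mathcal S)=\bigcap_{u\in\mathcal L}\big(A_u^{\mathcal L}+O(\mathcal S)\big).$$
Call $\mathcal L$ *regular in $\mathcal S$* if $\Gamma(\mathcal L,\mathcal S)\subseteq E_{\mathcal L}$. The next lemma shows that linear transfers alone can give a common secret to only a few groups.

**Lemma 2.**

(a) If $\mathcal L$ is regular in $\mathcal S$, then $\mathcal L$ is algebraic and is not linear on $\Gamma(\mathcal L,\mathcal S)^\perp$.

(b) If $\mathcal S$ is partitioned into $k$ parts, then at most $kC_t$ transversals are not regular in $\mathcal S$.

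*Proof.* (a) Let $z$ be a scalar entry of the input of $a_{\mathcal L}$. For $r\ge1$, we have $\partial_y^{(r)}z=0$ whenever $y\in(A_u^{\mathcal L})^\perp$ for some $u\in\mathcal L$. By (D1), the same holds for $y$ in the sum of these spaces. Lemma 1 with $\mathbf v=(1)$ gives
$$z\in\mathbb F_p\Big(\bigcap_{u\in\mathcal L}A_u^{\mathcal L}\Big)\subseteq\mathbb F_p(E_{\mathcal L}).$$
So the coalition can compute every scalar entry, and $\mathcal L$ is algebraic. Linearity on $\Gamma(\mathcal L,\mathcal S)^\perp$ would let the coalition compute $g^{f_{\mathcal L}}$.

(b) Consider only the transversals that are not regular. For each of them, choose a form $b_{\mathcal L}\in\Gamma(\mathcal L,\mathcal S)$ and a direction $x_{\mathcal L}\in E_{\mathcal L}^\perp$ with $b_{\mathcal L}(x_{\mathcal L})=1$. If $\mathcal L^*\ne\mathcal L$, take $u\in\mathcal L^*\setminus\mathcal L$. Then $b_{\mathcal L^*}\in A_u+O(\mathcal S)\subseteq E_{\mathcal L}$, so $b_{\mathcal L^*}(x_{\mathcal L})=0$.

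Let $u_i$ and $u_i^*$ be the members of $\mathcal L$ and $\mathcal L^*$ in part $i$. A secret in the support of $x_{\mathcal L}$ is not in $E_{\mathcal L}$. So no user outside $\mathcal L$ ever generates it, and some $u_i$ has not generated it before step $\tau_{\mathcal L}$. Assign each such secret to one such $i$. This gives a decomposition $x_{\mathcal L}=\sum_i x_{\mathcal L,i}$.

Let $\Sigma$ be the span of all transferred forms, so $\dim\Sigma\le C_t$. For each $i$, the form $b_{\mathcal L^*}$ is the sum of some $\sigma_{\mathcal L^*,i}\in\Sigma$ and a combination of secrets generated either by $u_i^*$ before step $\tau_{\mathcal L^*}$ or by users outside $\mathcal S$. Either $u_i^*=u_i$ or $u_i^*\notin\mathcal L$. Hence, when $\mathcal L^*\preceq\mathcal L$, that combination vanishes at $x_{\mathcal L,i}$, and
$$b_{\mathcal L^*}(x_{\mathcal L})=\sum_{i=1}^k\sigma_{\mathcal L^*,i}(x_{\mathcal L,i}).$$
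The right side, taken over all pairs $(\mathcal L,\mathcal L^*)$, defines a matrix of rank at most $kC_t$. This matrix is triangular with unit diagonal, so it has at most $kC_t$ rows. ∎

### C. Merging Spaces of Directions

Fix disjoint *parts* $\mathcal U_1,\dots,\mathcal U_k\subseteq\mathcal U$. For $I\subseteq[k]$ and a transversal $\mathcal L$, define
$$Y_I^{\mathcal L}(\mathcal S)=\sum_{i\in I}\Big(O(\mathcal S)+\sum_{u\in\mathcal U_i}A_u^{\mathcal L}\Big)^{\perp}\ \subseteq\ O(\mathcal S)^\perp .$$
This space grows with $\mathcal S$ and shrinks as $\tau_{\mathcal L}$ increases. By (1),
$$\text{every algebraic transversal }\mathcal L\text{ is linear on }Y_{\{i\}}^{\mathcal L}(\mathcal S),\text{ for all }i\text{ and }\mathcal S. \tag{2}$$
We will show that when $m$ is small, linearity for two index sets usually implies linearity for their union, at the price of shrinking $\mathcal S$. Repeating this will contradict Lemma 2(a).

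Fix disjoint sets of users $\mathcal B$ and $\mathcal R$, where $\mathcal R$ consists of $2n\ge2$ users from each part. A *split* divides $\mathcal R$ into $\mathcal R'$ and $\mathcal R''$, each with $n$ users from each part.

Given a split and a transversal $\mathcal L\subseteq\mathcal R''$, an *$s$-substitute* for $\mathcal L$ is a transversal $\mathcal L'$ with
$$\mathcal L'\subseteq\mathcal R'\cup\mathcal L,\qquad \mathcal L\preceq\mathcal L',\qquad|\mathcal L'\cap\mathcal L|<s.$$
Call $\mathcal L$ *$(I,s)$-reducible* if every derivative $\alpha$ along $Y_I^{\mathcal L}(\mathcal B\cup\mathcal L)$ has a replacement
$$\hat\alpha\in\sum_{\mathcal L'}\mathrm{Op}\big(Y_I^{\mathcal L'}(\mathcal B\cup\mathcal L')\big)\quad\text{with}\quad\hat\alpha\mathbf e=\alpha\mathbf e,$$
where the sum runs over the $s$-substitutes for $\mathcal L$.

If $\mathcal L^*\preceq\mathcal L$, monotonicity gives $\alpha-\hat\alpha\in\mathrm{Op}(Y_I^{\mathcal L^*}(\mathcal B\cup\mathcal R))$. By Lemma 1,
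$$\hat\alpha f_{\mathcal L^*}=\alpha f_{\mathcal L^*}\quad\text{if }\mathcal L^*\preceq\mathcal L\text{ and }\mathcal L^*\text{ is linear on }Y_I^{\mathcal L^*}(\mathcal B\cup\mathcal R). \tag{3}$$

**Lemma 3.** Let $s\in[k]$. Choose a uniform split and then a uniform transversal $\mathcal L\subseteq\mathcal R''$. The probability that $\mathcal L$ is not $(I,s)$-reducible is at most $m\binom ks n^{-s}$.

*Proof.* Condition on the set $\mathcal R'\cup\mathcal L$. It has $n+1$ users in each part, and $\mathcal L$ is a uniform transversal of it. To each of its transversals $\mathcal L'$, attach the $F$-space
$$V(\mathcal L')=\big\{D\mathbf e: D\in\mathrm{Op}\big(Y_I^{\mathcal L'}(\mathcal B\cup\mathcal L')\big)\big\}\subseteq F^m.$$
Scan the transversals in decreasing order of $\tau$. Select one whenever its space is not contained in the sum of the spaces already selected. At most $m$ are selected, and the selection depends only on the set on which we conditioned.

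The space $V(\mathcal L)$ lies in the sum of the spaces of the selected $\mathcal L'$ with $\mathcal L\preceq\mathcal L'$. So $\mathcal L$ is reducible unless it shares at least $s$ users with a selected transversal, possibly itself. For each selected transversal, this has probability at most $\binom ks(n+1)^{-s}$. ∎

Given a split, call an operator *sparse* if it is an $F$-combination of derivatives, each along $O(\mathcal S)^\perp$ for some $\mathcal S$ with $|\mathcal S\cap\mathcal R''|<k$.

**Lemma 4.** Fix a split and a family $\mathfrak G$ of algebraic transversals in $\mathcal R''$. Suppose that each $\mathcal L\in\mathfrak G$ has

- an operator $D_{\mathcal L}\in\mathrm{Op}(O(\mathcal B\cup\mathcal L)^\perp)$ with $D_{\mathcal L}\mathbf e^{\mathcal L}=0$ and $D_{\mathcal L}f_{\mathcal L}\ne0$, and
- a sparse operator $\hat D_{\mathcal L}$ that agrees with $D_{\mathcal L}$ on $\Phi_{\mathcal L}=\{f_{\mathcal L^*}:\mathcal L^*\in\mathfrak G,\ \mathcal L^*\preceq\mathcal L\}$.

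Then $|\mathfrak G|\le km$.

*Proof.* Let $\mathcal L^*\preceq\mathcal L$ be distinct members of $\mathfrak G$, and take $u\in\mathcal L^*\setminus\mathcal L$. Then $u\notin\mathcal B\cup\mathcal L$, so $D_{\mathcal L}$ is linear over $\mathbb F_p(A_u)$. Since $\mathbf e^{\mathcal L^*}$ is a prefix of $\mathbf e^{\mathcal L}$, (1) gives $D_{\mathcal L}f_{\mathcal L^*}=0$. The matrix $(\hat D_{\mathcal L}f_{\mathcal L^*})_{\mathcal L,\mathcal L^*\in\mathfrak G}$ is therefore triangular with nonzero diagonal.

A set $\mathcal S$ with $|\mathcal S\cap\mathcal R''|<k$ misses $\mathcal R''\cap\mathcal U_i$ for some $i$. Hence $\hat D_{\mathcal L}=\sum_{i=1}^kD_{\mathcal L,i}$, where $D_{\mathcal L,i}$ is linear over $\mathbb F_p(A_u)$ for every $u\in\mathcal R''\cap\mathcal U_i$.

Apply (1) to the member of $\mathcal L^*$ in part $i$, and pad its coefficient vector with zeros. This gives $f_{\mathcal L^*}=\langle\mathbf c_{\mathcal L^*,i},\mathbf e\rangle$. For all pairs in $\mathfrak G$,
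$$\hat D_{\mathcal L}f_{\mathcal L^*}=\sum_{i=1}^k\big\langle\mathbf c_{\mathcal L^*,i},\,D_{\mathcal L,i}\mathbf e\big\rangle .$$
So the matrix has rank at most $km$ over $F$. ∎

**Lemma 5.** Let $I,J\subseteq[k]$. Call an algebraic transversal $\mathcal L\subseteq\mathcal R$ *critical* if it is linear on both $Y_I^{\mathcal L}(\mathcal B\cup\mathcal R)$ and $Y_J^{\mathcal L}(\mathcal B\cup\mathcal R)$, but not on $Y_{I\cup J}^{\mathcal L}(\mathcal B\cup\mathcal L)$. At most a fraction $2^{k+1}m/n^j$ of all transversals in $\mathcal R$ are critical.

*Proof.* Fix a split. Let $\mathfrak G$ consist of the critical transversals in $\mathcal R''$ that are both $(I,j)$-reducible and $(J,j)$-reducible. We check the hypotheses of Lemma 4.

Let $\mathcal L\in\mathfrak G$, and abbreviate $Y_I=Y_I^{\mathcal L}(\mathcal B\cup\mathcal L)$ and $Y_J=Y_J^{\mathcal L}(\mathcal B\cup\mathcal L)$. Lemma 1 gives $D_{\mathcal L}\in\mathrm{Op}(Y_I+Y_J)$ with $D_{\mathcal L}\mathbf e^{\mathcal L}=0$ and $D_{\mathcal L}f_{\mathcal L}\neq0$. By (D1), it is an $F$-combination of products $\beta\alpha$, with $\alpha$ along $Y_I$ and $\beta$ along $Y_J$. We rewrite each product in four steps.

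1. By (3), $\beta\alpha$ agrees with $\beta\hat\alpha$ on $\Phi_{\mathcal L}$.
2. By (D2), $\beta\hat\alpha$ is a combination of products $\gamma\beta'$. Here $\beta'$ is along $Y_J$, and $\gamma$ is along $O(\mathcal B\cup\mathcal L')^\perp$ for a $j$-substitute $\mathcal L'$.
3. By (3) for $J$, the product $\gamma\beta'$ agrees with $\gamma\hat\beta'$ on $\Phi_{\mathcal L}$.
4. By (D2), $\gamma\hat\beta'$ is a combination of derivatives, each along $O(\mathcal B\cup\mathcal L'\cup\mathcal L'')^\perp$ for some $j$-substitute $\mathcal L''$.

The set $\mathcal B\cup\mathcal L'\cup\mathcal L''$ contains at most $2(j-1)<k$ users of $\mathcal R''$. So the resulting operator is sparse, and Lemma 4 gives $|\mathfrak G|\le km$.

In the experiment of Lemma 3, $\mathcal L$ is a uniform transversal of $\mathcal R$. Therefore
$$\Pr[\mathcal L\text{ is critical}]\le\frac{2m\binom kj}{n^j}+\frac{km}{n^k}\le\frac{2^{k+1}m}{n^j},$$
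where we used $\binom kj\le2^{k-1}$ and $k\le2^k$. ∎

### D. Converse for Theorem 1

Let $n=\lfloor U/(2k(h+1))\rfloor$. The bound is trivial if $n=0$, so assume $n\ge1$. Fix disjoint sets $\mathcal V_1,\dots,\mathcal V_k$ of $2(h+1)n$ users each. Choose a uniform transversal $\mathcal L$ and a random chain
$$\mathcal L\subset\mathcal S_0\subset\mathcal S_1\subset\dots\subset\mathcal S_h,$$
in which each inclusion adds $2n-1$ uniformly chosen new users from every $\mathcal V_i$.

Given $\mathcal S_0$, the set $\mathcal L$ is a uniform transversal of it. By Lemma 2(b), $\mathcal L$ fails to be regular in $\mathcal S_0$ with probability at most $kC_t/(2n)^k$.

Put $\mathcal B_0=\mathcal S_0\setminus\mathcal L$, and take the parts to be $\mathcal U_i=\mathcal V_i\setminus\mathcal B_0$. The only user of $\mathcal U_i$ in $\mathcal S_0$ is the member $u_i$ of $\mathcal L$. Hence
$$Y_{[k]}^{\mathcal L}(\mathcal S_0)=\sum_{i=1}^k\big(O(\mathcal S_0)+A_{u_i}^{\mathcal L}\big)^\perp=\Gamma(\mathcal L,\mathcal S_0)^\perp. \tag{4}$$

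Fix a binary tree of depth $h$ with root $[k]$ and singleton leaves, in which each internal node is the disjoint union of its two children. Suppose that $\mathcal L$ is regular in $\mathcal S_0$. Call a node $I$ at depth $d$ *good* if $\mathcal L$ is linear on $Y_I^{\mathcal L}(\mathcal S_d)$.

By (2), the leaves are good. By (4) and Lemma 2(a), the root is not good. So some internal node, at a depth $d<h$, is not good but has two good children $I,J$. This says that $\mathcal L$ is critical for $I,J$, with
$$\mathcal B=\mathcal S_d\setminus\mathcal L,\qquad\mathcal R=\mathcal S_{d+1}\setminus\mathcal B .$$

We now bound the probability of this event for a fixed internal node, without conditioning on regularity. Given $(\mathcal B_0,\mathcal B,\mathcal R)$, the parts are fixed, $\mathcal R$ has $2n$ users in each part, and $\mathcal L$ is a uniform transversal of $\mathcal R$. So Lemma 5 applies. A union bound over the $k-1$ internal nodes gives
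$$1\le\frac{kC_t}{(2n)^k}+(k-1)\frac{2^{k+1}(C_b+1)}{n^j}\le\frac{k\,2^{k+1}(C+1)}{n^j}.$$
This proves Theorem 1. ∎

### E. Converse for Theorem 2

Let $n=\lfloor U/(2k)\rfloor$, and again assume $n\ge1$. Take parts of size $2n$, let $\mathcal R$ be their union, and let $\mathcal B=\emptyset$.

Since $C_t=0$, Lemma 2(b) shows that every transversal $\mathcal L$ is regular in $\mathcal S=\mathcal L$. By Lemmas 2(a) and 1, there is $D_{\mathcal L}\in\mathrm{Op}(O(\mathcal L)^\perp)$ with $D_{\mathcal L}\mathbf e^{\mathcal L}=0$ and $D_{\mathcal L}f_{\mathcal L}\ne0$.

Let $u_1$ be the member of $\mathcal L$ in $\mathcal U_1$. Without transfers, $O(\mathcal L)^\perp$ is spanned by coordinate directions of three kinds:

- those of hash outputs, on which neither $\mathbf e$ nor any $f_{\mathcal L^*}$ depends;
- those of secrets sampled by $u_1$, which lie in $O(\{u_1\})^\perp$;
- those of secrets sampled by helpers or by other members of $\mathcal L$, which lie in $Y_{\{1\}}^{\mathcal L}(\mathcal L)$.

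Expand $D_{\mathcal L}$ by (D1), and discard the terms that differentiate in a direction of the first kind. What remains is a combination of products $\alpha\beta$, with $\alpha$ along $O(\{u_1\})^\perp$ and $\beta$ along $Y_{\{1\}}^{\mathcal L}(\mathcal L)$.

Fix a split, and let $\mathfrak G$ be the family of $(\{1\},k-1)$-reducible transversals in $\mathcal R''$. For $\mathcal L\in\mathfrak G$, (2) and (3) show that $\alpha\beta$ agrees with $\alpha\hat\beta$ on $\Phi_{\mathcal L}$. A $(k-1)$-substitute together with $u_1$ contains at most $k-1$ users of $\mathcal R''$. So $\alpha\hat\beta$ is sparse by (D2), and Lemma 4 gives $|\mathfrak G|\le km$. Together with Lemma 3, this yields
$$1\le\frac{km}{n^{k-1}}+\frac{km}{n^k}\le\frac{2k(C+1)}{n^{k-1}} .$$
This proves Theorem 2. ∎

## IV. EXAMPLE

Let $U=6$ and $l=3$, so that every four users need a key. Algorithm 1 of [1] broadcasts one element for each user, pair and triple. This takes $6+15+20=41$ messages in three rounds.

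The protocol of Section III-A broadcasts the six elements $g^{y_u}$ and then the fifteen elements $g^{y_{uv}}$. This takes $21$ messages in two rounds. For $\mathcal L=\{1,2,4,6\}$, users $1$ and $2$ compute $(g^{y_{46}})^{y_{12}}$, and users $4$ and $6$ compute $(g^{y_{12}})^{y_{46}}$.

The operator $\partial^2/\partial y_{12}\,\partial y_{46}$ certifies the secrecy of this element. It kills every public exponent and maps $y_{12}y_{46}$ to $1$. Neither of its two factors has a replacement that avoids the corresponding pair, because that pair has a public exponent of its own. The converse shows that with $o(U^2)$ messages, such replacements exist for almost all groups.

## V. PERFORMANCE ANALYSIS

### A. Numerical Results

The table gives exact counts for $U=20$, the network size used in [1]. Our lower bounds concern large $U$ and are not informative at this size.

| $l$ | Keys | Messages in [1] | Messages here | Rounds in [1] | Rounds here |
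|---|---|---|---|---|---|
| 2 | 1,140 | 210 | 210 | 2 | 2 |
| 3 | 4,845 | 1,350 | 210 | 3 | 2 |
| 5 | 38,760 | 21,699 | 1,350 | 5 | 3 |
| 7 | 125,970 | 137,979 | 6,195 | 7 | 3 |
| 9 | 184,756 | 431,909 | 21,699 | 9 | 4 |

### B. Order Optimality

**Corollary 1.** In the model of Section II, let $\epsilon>0$ be fixed and let $U\to\infty$.

1. For fixed $k$, $C^*(U,k)=\Theta(U^{\lceil k/2\rceil})$ and $C^*_{\rm dir}(U,k)=\Theta(U^{k-1})$.
2. If $k\to\infty$ and $k\le U^{1-\epsilon}$, then $C^*(U,k)=\binom Uk^{1/2+o(1)}$.
3. If $\epsilon U\le k\le(1-\epsilon)U$, then $C^*(U,k)\ge2^{\Omega(U/\log U)}$.
4. If security is required only against coalitions of at most $b\le U-k$ outsiders, the lower bounds of Theorems 1 and 2 hold with $b+k$ in place of $U$.

*Proof.* Part 1 is immediate from the theorems.

For part 2, both bounds of Theorem 1 have logarithm $(1+o(1))\frac k2\log(U/k)$, while $\log\binom Uk=(1+o(1))\,k\log(U/k)$.

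For part 3, put $k'=\lfloor\epsilon U/(32\lceil\log_2U+1\rceil)\rfloor$ and regard $k-k'$ fixed users as helpers. The keys of the groups containing these users give a protocol for the $k'$-sets of the remaining users, of whom there are at least $\epsilon U$. For that protocol, the floor in Theorem 1 is at least $16$. Hence $C\ge2^{k'-1}/k'-1$.

For part 4, regard all but $b+k$ users as helpers. ∎

Part 3 covers the regime of [1] in which the ratio of cache size to library size is fixed. There, no protocol in the model sets up all the keys with polynomially many messages.

**Remark 4.** For $l\ge2$, the renewal stage of [1] also uses keys of $l$-sets. The values that Algorithm 1 computes for those sets are broadcast, so they cannot serve as secret keys. The protocol of Section III-A supplies a secret key for every set of size $2$ through $l+1$ at no extra cost.

## VI. CONCLUSION

In a symbolic Diffie–Hellman model with passive coalitions of all outsiders, the key setup of proactive D2D coded caching costs $\Theta(U^{\lceil(l+1)/2\rceil})$ messages for every fixed $l$. The algorithm of [1] is order-optimal among direct protocols. Reusing hashed keys as exponents roughly halves the exponent of $U$, and neither a trusted server nor linear coding of secrets lowers it further. The optimal exponent when $l$ is proportional to $U$ remains open, as does the effect of nonlinear scalar messages.
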